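# A Short Proof that Jointly Optimizing Content Caching and Recommendations Is NP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the Joint Caching and Recommendations Problem, a provider fills a cache and chooses what to recommend to each user, seeking many cache hits without straying far from the users' preferences. Chatzieleftheriou, Karaliopoulos, and Koutsopoulos introduced the problem and argued through Knapsack that its decision version is NP-complete. We prove this result by a direct reduction from Vertex Cover in cubic graphs: vertices become items, edges become users, and one identity gives both directions. The proof also yields more. The problem is strongly NP-complete with unit-size items and one recommendation per user, for every fixed positive recommendation weight and every fixed distortion tolerance. Two separate reductions, which the main proof does not need, cover longer lists in which every position attracts requests, and zero recommendation weight when item sizes vary.

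**Index Terms**—content caching, recommender systems, NP-completeness, vertex cover

## 1 Introduction

A cache at the edge of a wireless network is useful only if nearby users ask for what it stores. A provider that also runs the recommender system can influence these requests, by promoting a cached item in place of an uncached one that the user likes about as much. The choices of what to store and what to recommend are then coupled.

Chatzieleftheriou, Karaliopoulos, and Koutsopoulos [1] formalized this coupling as the Joint Caching and Recommendations Problem (JCRP). Their main theoretical result [1, Proposition 3.1] is that its decision version is NP-complete.

*Motivation.* The argument in [1] freezes the recommendations, aggregates the resulting demand into item values, and recognizes a knapsack problem. To be a complete reduction, it must also produce user preferences that realize the values of a hard knapsack instance. This step is not carried out there.

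All of this can be avoided by leaving the recommendations free. A user who likes exactly two items equally may be recommended either one. Every such user can be offered a cached item precisely when the cache contains an item from every pair, that is, when the cache is a vertex cover. Covering arguments are known for other caching models [2], [3] (see Section 5). We show that one also applies within the constraints of the JCRP.

*Our Contributions.* After recalling the model in Section 2:

- We prove the NP-completeness result in Section 3, with no gadgets or auxiliary lemmas. The instances have unit-size items and one recommendation per user. The recommendation weight may be any fixed rational in $(0,1]$, and the distortion tolerance any fixed rational in $[0,1)$.
- In the same section, we recover from one two-item example the accompanying results of [1], that the objective need not be monotone, submodular, or supermodular.
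- In Section 4, we extend the hardness to any fixed list length, provided that every position has positive request probability. We also treat any fixed weight below one, including zero, with a single user and items of different sizes.

## 2 System Model

We use the model of [1], where each cache is optimized separately. All numerical data are rational and written in binary.

### 2.1 Cache, Content, and Users

A cache of capacity $C$ serves a set of users $\mathcal U$. Each item $i$ of the catalogue $\mathcal I$ has a size $L_i>0$. Each user $u$ has a preference distribution $p_u^{pref}$ on $\mathcal I$.

In [1], preferences are normalized cosine similarities between the feature vectors of users and items. This does not restrict them. To obtain a given distribution $p$, use one thematic category per item, give item $i$ the $i$th unit vector, and give the user the vector $p$. The similarity to item $i$ is then proportional to $p(i)$.

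### 2.2 The Effect of Recommendations on Requests

Each user receives a list of $R\le|\mathcal I|$ items, ordered by preference. The list defines a distribution $p_u^{rec}$, which gives probability $\rho_j$ to the item in position $j$ and zero to unlisted items. Here $\rho_1\ge\dots\ge\rho_R\ge0$ and $\sum_j\rho_j=1$. In particular, $\rho_1=1$ when $R=1$.

User $u$ has a recommendation weight $w_u^r\in[0,1]$ and requests item $i$ with probability

$$p_u^{req}(i)=w_u^r\,p_u^{rec}(i)+(1-w_u^r)\,p_u^{pref}(i).\tag{1}$$

### 2.3 Recommendation Windows

Rank the items so that the preferences of $u$ are $q_1\ge q_2\ge\cdots$. Ties may be broken by any fixed order. For $R\le \ell\le|\mathcal I|$, the preference distortion is

$$\Delta_u(\ell,R)=1-\frac{q_{\ell-R+1}+\dots+q_\ell}{q_1+\dots+q_R}.\tag{2}$$

Given a tolerance $r_d(u)\in[0,1)$, let $K_u$ be the largest $\ell$ with $\Delta_u(\ell,R)\le r_d(u)$. The window $\mathcal W_u$ consists of the $K_u$ highest-ranked items. Only these may be recommended to $u$.

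## 3 The Joint Caching and Recommendations Problem

The JCRP [1, Equations (6)–(9)] asks for a placement $\mathcal P\subseteq\mathcal I$ and, for each user $u$, a list of $R$ items from $\mathcal W_u$, so as to

$$\max\quad F=\sum_{u\in\mathcal U}\ \sum_{i\in\mathcal P\cap\mathcal W_u}p_u^{req}(i)\qquad\text{s.t.}\quad\sum_{i\in\mathcal P}L_i\le C.\tag{3}$$

Its decision version, the JCRDP, asks whether a feasible solution has $F\ge Q$, for a given $Q>0$.

### 3.1 Problem Complexity

In Vertex Cover, we are given a graph $G=(V,E)$ with $E\ne\emptyset$ and an integer $1\le k\le|V|$. The question is whether some set of at most $k$ vertices, or equivalently of exactly $k$ vertices, meets every edge. This problem is NP-complete [4]. It remains so on cubic graphs, where every vertex has degree three (see, e.g., [5]).

**Proposition 3.1.** *The JCRDP is NP-complete. For any fixed rationals $w\in(0,1]$ and $r\in[0,1)$, it remains so when $R=1$, all items have size one, and all users have weight $w$ and tolerance $r$.*

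**Proof.** The windows are computed by sorting. A placement and the lists can then be checked, and $F$ evaluated, in polynomial time. Hence the problem is in NP.

Given a cubic graph $(V,E)$ and $k$, take $\mathcal I=V$, $\mathcal U=E$, and $C=k$. User $e$ has preference $1/2$ for each endpoint of $e$. By (2), $\Delta_e(\ell,1)$ is $0$ for $\ell\le2$ and $1$ for $\ell\ge3$, so $\mathcal W_e=e$.

Let $h$ be the number of users whose recommended item is cached. Every item has three users with preference $1/2$ for it, so every feasible solution satisfies

$$F=wh+\tfrac32(1-w)|\mathcal P|\ \le\ w|E|+\tfrac32(1-w)k=:Q.\tag{4}$$

If $F\ge Q$, then $h=|E|$, because $w>0$ and $|\mathcal P|\le k$. Thus $\mathcal P$ is a vertex cover of size at most $k$. Conversely, caching a vertex cover of size $k$ and recommending a cached endpoint to each user gives $F=Q$. ∎

All numerators and denominators in these instances are $O(|V|)$, so the problem is *strongly* NP-complete. No user requests an item outside the window, so $F/|\mathcal U|$ equals the cache hit ratio of [1, Equation (5)]. Maximizing that ratio is therefore NP-hard too.

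The degree condition serves only to give all items the same total preference. For $w=1$ it is unnecessary. Then $F=h$ on every graph, and the question whether $F\ge|E|$ is attainable is Vertex Cover itself. This case alone proves the statement of [1].

### 3.2 Comparison with the Knapsack Argument

The proof in [1] considers windows of size $R$. The lists are then forced, and $F$ takes the form $\sum_{i\in\mathcal P}v_i$. This shows that such instances are knapsack instances, whereas hardness needs a map in the opposite direction.

That map is not automatic, since the values $v_i$ must arise from (1) and (2). For example, if all weights equal one and $\rho_j=1/R$, each $Rv_i$ is an integer between $0$ and $|\mathcal U|$. Dynamic programming then solves the instance in polynomial time. With unit sizes, sorting solves it for any weights.

Our proof has no values to realize. The instance is the graph under different names, and Equation (4) verifies both directions of the reduction.

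### 3.3 Monotonicity and Submodularity

Let $y_i$ denote the decision to cache item $i$, and $x_{ui}$ the decision to recommend it to $u$. Propositions 3.2 and 3.3 of [1] view $F$ as a function of the set of decisions taken, with an incomplete list occupying the top positions.

Such a function is *monotone* if adding an element never has negative gain. It is *submodular* if the gain of an element never increases as the set grows, and *supermodular* if that gain never decreases.

**Proposition 3.2.** *For every rational weight $w\in(0,1]$, there is an instance with one user and two items in which $F$ has none of these three properties.*

**Proof.** Let $R=2$ and $(\rho_1,\rho_2)=(2/3,1/3)$, and let the user prefer item 1 to item 2. The gains from adding $x_{u1}$ to the sets

$$\{y_2,x_{u2}\},\qquad\emptyset,\qquad\{y_1\}$$

are $-w/3$, $0$, and $2w/3$, respectively. The first is negative, which excludes monotonicity. The first two exclude supermodularity, and the last two exclude submodularity. ∎

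Unequal position probabilities are necessary here. If all $\rho_j=1/R$, then $F$ is a polynomial with nonnegative coefficients in the binary decisions, and is thus monotone and supermodular.

## 4 Sensitivity of the Result to the Model Parameters

Proposition 3.1 already contains the full NP-completeness statement of [1]. We now show that hardness persists for longer lists and for zero weight.

### 4.1 The Number of Recommended Items

The next reduction starts from arbitrary graphs. It makes the contribution of the inherent preferences small, so that contribution no longer has to be the same for all items.

**Proposition 4.1.** *Fix $R\ge1$, rational position probabilities with $\rho_R>0$, and rationals $w\in(0,1]$ and $r\in[0,1)$. The JCRDP is NP-complete when all items have size one and all users have these parameters.*

**Proof.** Given any Vertex Cover instance $(V,E,k)$, set

$$C=k+R-1,\qquad Q=w|E|,\qquad \delta=\frac{1-r}{2},\qquad N=R+\left\lceil\frac{|E|\,C}{\delta w\rho_R}\right\rceil .$$

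The users are the edges. The items are the vertices, a set $S$ of $R-1$ shared items, and $N$ private items for each edge. User $e$ gives score $1$ to the items of $S\cup e$, score $\delta$ to its own private items, and score $0$ to the rest. Its preferences are these scores, normalized. The construction takes polynomial time.

We have $\Delta_e(R+1,R)=0$, while $\Delta_e(\ell,R)\ge1-\delta>r$ for $\ell\ge2R+1$. As $N\ge R$, the window $\mathcal W_e$ consists of $S\cup e$ and possibly some private items of $e$.

Every preference is below $1/(\delta N)$. Hence the inherent preferences contribute less than $|E|C/(\delta N)\le w\rho_R$ to $F$. The recommendations contribute $Q$ if all listed items are cached, and at most $Q-w\rho_R$ otherwise. A feasible placement therefore admits lists with $F\ge Q$ if and only if every window contains at least $R$ cached items.

If $T$ is a vertex cover of size at most $k$, then $S\cup T$ is such a placement.

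Conversely, let $\mathcal P$ be such a placement, and suppose it omits $j$ items of $S$. Then $\mathcal P\setminus S$ has at most $k+j$ items, and each window contains at least $j+1$ of them. Discard any $j$ items of $\mathcal P\setminus S$. At most $k$ remain, and they still meet every window. Replacing each remaining private item by an endpoint of its edge gives a vertex cover of size at most $k$. ∎

### 4.2 The Recommendation Weight

With zero weights and unit sizes, it is optimal to cache the items that contribute most to (3), so the problem is easy. When sizes vary, the storage constraint alone causes hardness, as the argument of [1] indicates.

We make this explicit by the standard device of taking values proportional to sizes. Subset Sum asks whether some of the given positive integers $a_1,\dots,a_n$ sum to a given positive integer $t$. It is NP-complete [4], [6].

**Proposition 4.2.** *For any fixed rational $w\in[0,1)$, the JCRDP is NP-complete with $R=1$ and a single user of weight $w$, when the item sizes and the tolerance are part of the input.*

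**Proof.** Let $A=\sum_i a_i$, and set

$$L_i=a_i,\qquad C=t,\qquad p_u^{pref}(i)=a_i/A,\qquad r_d(u)=1-1/A.$$

Since $\Delta_u(n,1)=1-\min_i a_i/\max_i a_i\le r_d(u)$, the window is the whole catalogue. Let $h\in\{0,1\}$ indicate whether the recommended item is cached. Every feasible solution satisfies

$$F=wh+\frac{1-w}{A}\sum_{i\in\mathcal P}a_i\ \le\ w+\frac{(1-w)t}{A}=:Q.$$

As $w<1$, reaching $Q$ forces $\sum_{i\in\mathcal P}a_i=t$. Conversely, a subset with sum $t$ is nonempty. Caching it and recommending one of its items gives $F=Q$. ∎

## 5 Related Work

The model, the NP-completeness statement, and the failure of the three properties in Proposition 3.2 are due to [1]. We are not aware of an earlier proof that the JCRP itself is hard for unit sizes, or hard in the strong sense.

The idea of treating a cache as a cover comes from earlier work on related models. Sermpezis *et al.* [2] use it to prove hardness for a single cache with "soft" hits, where a user may accept a substitute for the requested item. Closest to our proof is Lemma 1 of Kastanakis *et al.* [3]. They appeal to maximum coverage for the hardness of cache placement under their recommender, and with one recommendation their objective has the same covering form as our case $w=1$. That objective has neither the distortion rule (2) nor requests made outside the list. In Proposition 3.1, equal preferences for two items handle the former, and the regularity of the graph handles the latter.

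Other hardness results concern different formulations. Costantini *et al.* [7] show that joint optimization with soft hits is NP-hard for one user and one cache. Ahani and Yuan [8] reduce 3-SAT to a model with substitute items and age of information, using unit sizes and three classes of items. Tsigkari and Spyropoulos [9] observe that their joint problem on a network of caches contains the NP-hard femtocaching problem. This observation does not give hardness for the single cache considered here.

## 6 Conclusions

The NP-completeness of the JCRDP follows from reading a graph as a population of users who each like two items. The same short argument gives strong NP-completeness for unit-size items and one recommendation per user, at any fixed positive weight and even at zero distortion tolerance. Thus, when users respond to recommendations, the freedom to choose between two equally good items already makes the problem hard, with no need for differences in item size.
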